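\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\cP}{\mathcal P}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{(Proof of #1)}\par}
\setlist[enumerate]{label=(\arabic*),leftmargin=*}

\begin{document}

\title{Minimal Realization of Hidden Markov Models\\ with Arbitrary Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Ge, Kakade and Dahleh showed that a hidden Markov model (HMM) with $k$ states and $d$ letters
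can be recovered from the probabilities of strings of length $\mathcal O(\log_d k)$, if its
transition and observation matrices are both generic. We determine how much of this result survives
when only the observation matrix is generic. For fixed $d$, the worst-case string length over all
nonsingular transition matrices is $\Theta(k^{1/(d-1)})$. The previous upper bound in this
generality was linear in $k$. The lower bound holds for every algorithm and is attained by a
positive, reversible chain. For transition matrices with no zero principal minor, which include all
chains with holding probabilities above $1/2$, the bounds meet exactly: the shortest odd length that
always works is $2n+1$, where $n$ is least with $\binom{n+d-1}{d-1}\ge k$. We also show that a
generic transition matrix alone restores logarithmic length, and that linear length is necessary if
the transition matrix may be chosen after the observation matrix.
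\end{abstract}

\section{Introduction}

\subsection{Background}

Let $\{y_t\}$ be the output of a stationary HMM with $k$ states, alphabet $[d]$, transition matrix
$Q$ and observation matrix $O$. Let $\cP^{(N)}$ be the table of probabilities of its strings of
length $N$. The realization problem asks for a smallest model of the whole process, given this
table. The window size $N$ measures how much information is needed.

Huang, Ge, Kakade and Dahleh \cite{HGKD} proved that $N=\mathcal O(\log_d k)$ suffices for all pairs
$(Q,O)$ outside a set of measure zero. Such a theorem says nothing about any particular $Q$, since
the pairs with a given $Q$ already form a set of measure zero. Yet the hidden chain is often highly
structured. It may be a random walk on a graph, a product of small chains, or a chain with tied
parameters. This raises three questions.
\begin{enumerate}
\item \textbf{(Upper bound)} If $Q$ is arbitrary and only $O$ is generic, what window suffices?
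\item \textbf{(Lower bound)} Which $Q$ are the worst, and can another algorithm do better on them?
\item \textbf{(Order of choices)} What changes if $O$ is fixed before $Q$?
\end{enumerate}

The first question is difficult because the same matrix $O$ acts at every time step. If a new
generic matrix were drawn at each step, the space spanned by the string probabilities would grow
exponentially. With a single $O$, hidden paths that visit the same states in different orders can
contribute the same monomial, and an arbitrary $Q$ may produce cancellations. We show that, for
nonsingular $Q$ and fixed $d$, the window never exceeds the one for $Q=I$ by more than a constant
factor.

\subsection{Organization}

Section~\ref{sec:form} reduces both upper and lower bounds on the window to the growth of a chain of
subspaces.

Section~\ref{sec:Q} treats a fixed transition matrix. Earlier bounds are of three kinds. The first
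kind requires $Q$ to be generic. Allman, Matias and Rhodes \cite{AMR} proved that $N=2n+1$ suffices
generically if $\binom{n+d-1}{d-1}\ge k$, using $Q=I$ as a witness. The bound of \cite{HGKD} uses a
cyclic shift instead. Sharan, Kakade, Liang and Valiant \cite{SKLV} sharpened it to
$2\lceil\log_d k\rceil+1$, and also treated matrices that are generic on a support containing a
permutation with long cycles. The second kind fixes $Q$ and randomizes $O$, but restricts $Q$. It is
sparse with little mass on short cycles in \cite{SKLV}, and sparse with high-dimensional
observations in \cite{BCPV}. These results also bound the sample complexity. The third kind allows
every nonsingular $Q$, at the price of a linear window: $\mathcal O(k/d)$ in \cite{BCV}, and $2k+1$
for ergodic chains with merely distinct emissions in \cite{AHL}. Recent work on structured models
gives windows for unifilar machines \cite{W} and studies the complexity of deciding identifiability
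\cite{ZJ}.

Theorem~\ref{thm:main}, our main result, reduces the linear window to $\mathcal O(d^2k^{1/(d-1)})$
for every nonsingular $Q$ and almost every $O$. It also covers singular $Q$, with a factor depending
on the nullity. Theorem~\ref{thm:exact} shows that the exact bound of \cite{AMR} holds for
\emph{every} $Q$ with nonzero principal minors. In the other direction, it was observed in
\cite{HGKD} that the rank condition of the spectral algorithm needs a polynomial window at $Q=I$.
Polynomial lower bounds for unions of short cycles appear in \cite{SKLV}. Theorem~\ref{thm:lower}
gives a positive chain on which no algorithm can use a shorter odd window than that of
Theorem~\ref{thm:exact}.

Section~\ref{sec:O} treats a fixed observation matrix. It shows, in particular, that the linear
bound of \cite{BCV} cannot be improved by any genericity condition on $O$ that does not refer to
$Q$. Proofs are in Appendix~\ref{app:proofs}, and standard tools are in Appendix~\ref{app:aux}.

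\section{Realization problem formulation}\label{sec:form}

\subsection{Preliminaries on HMMs}

Throughout, $d,k\ge2$ and $\e$ is the all-ones vector. The matrices $Q\in\R_+^{k\times k}$ and
$O\in\R_+^{d\times k}$ are column stochastic, with
\[
 Q_{j,i}=\mathbb P(x_{t+1}=j\mid x_t=i),\qquad O_{l,i}=\mathbb P(y_t=l\mid x_t=i).
\]
As in \cite{HGKD}, each $Q$ comes with a stationary distribution $\pi$ having positive entries. Put
$\Pi=\Diag(\pi)$. The reversed chain has transition matrix $\wt Q=\Pi Q^\top\Pi^{-1}$, which has the
same rank and principal minors as $Q$.

Let $o_1,\dots,o_d\in\R^k$ be the rows of $O$, and put
\[
 T=Q^\top,\qquad D_l=\Diag(o_l),\qquad M_l=TD_l .
\]
Then $\mathbb P(y_1=l_1,\dots,y_n=l_n\mid x_0=i)$ is the $i$th entry of $M_{l_1}\cdots M_{l_n}\e$.
These vectors are the rows of a matrix $A^{(n)}\in\R^{d^n\times k}$. The reversed chain gives a
matrix $B^{(n)}$ in the same way.

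Let $U=\spn(o_1,\dots,o_d)$, and let $U\circ W$ denote the span of the entrywise products of vectors
in $U$ and $W$. The row space $W_n$ of $A^{(n)}$ satisfies
\begin{equation}\label{eq:rec}
 W_0=\spn(\e),\qquad V_n=U\circ W_{n-1},\qquad W_n=TV_n .
\end{equation}
Since $\e\in U$ and $T\e=\e$, we have $W_0\subseteq W_1$. By induction both sequences of subspaces
are increasing. In particular, $W_n$ contains the vectors of all strings of length at most $n$. By
\eqref{eq:rec}, $W_n$ grows strictly until it reaches its limit $W_\infty$. We write $\wt V_n$ and
$\wt W_n$ for the spaces of the reversed chain.

\subsection{Problem formulations}

A quasi-HMM realization of a process writes each string probability as
$u^\top G_{l_1}\cdots G_{l_N}v$, with real square matrices $G_l$. Their least possible size is the
Hankel rank of the process. An HMM realization must come from stochastic matrices $Q$ and $O$. Given
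$\cP^{(2n+1)}$, the \emph{matrix algorithm} of \cite[Section III]{HGKD} seeks a minimal quasi-HMM
realization. The \emph{tensor algorithm} of \cite[Section IV]{HGKD} seeks a minimal HMM realization.

\begin{definition}[Sufficient window]
A window $N$ is \emph{sufficient} for an HMM with $k$ states if every HMM with at most $k$ states
and the same $\cP^{(N)}$ has the same output process. Otherwise it is \emph{insufficient}.
\end{definition}

The first lemma collects known facts in our notation.

\begin{lemma}[Sufficient conditions]\label{lem:suff}
Let $n\ge1$.
\begin{enumerate}
\item If $Q$ is nonsingular and $O$ has distinct columns, then $W_\infty=\wt W_\infty=\R^k$.
\item If $W_{n-1}=W_\infty$ and $\wt W_{n-1}=\wt W_\infty$, then the matrix algorithm returns a
minimal quasi-HMM realization from $\cP^{(2n+1)}$.
\item If $W_n=\wt W_n=\R^k$ and $O$ has distinct columns, then $\cP^{(2n+1)}$ determines $(Q,O)$ up
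to relabeling, among HMMs with at most $k$ states. Both algorithms then return minimal realizations.
\end{enumerate}
\end{lemma}

The second lemma is a converse. It turns a failure of the rank condition into a lower bound for all
algorithms.

\begin{lemma}[Necessary condition]\label{lem:nec}
Let $Q$ be nonsingular with positive entries, let $O$ have distinct columns, and let $n\ge1$. If
$W_n$ and $\wt W_n$ are both proper subspaces of $\R^k$, then the window $2n+1$ is insufficient.
\end{lemma}

\section{Minimal realization for a fixed transition matrix}\label{sec:Q}

\subsection{Information complexity}

In this section, ``almost every $O$'' excludes a set of Lebesgue measure zero that may depend on
$Q$.

\begin{theorem}[Window size for arbitrary transitions]\label{thm:main}
Let $Q$ be any transition matrix, of rank $k-\kappa$. Let $m$ be an integer with $1\le m\le d-1$,
and let
\begin{equation}\label{eq:main}
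 n\ \ge\ 3m^2(\kappa+1)\,k^{1/m}.
\end{equation}
For almost every $O$, the following hold.
\begin{enumerate}
\item The matrix algorithm returns a minimal quasi-HMM realization from $\cP^{(2n+1)}$.
\item If $\kappa=0$, the window $2n+1$ is sufficient, and the tensor algorithm recovers $(Q,O)$ up
to relabeling.
\end{enumerate}
\end{theorem}

For nonsingular $Q$, three letters thus give a window $\mathcal O(\sqrt k)$, and four give
$\mathcal O(k^{1/3})$. With $1+\lceil\log_2k\rceil$ letters the window is $\mathcal O(\log^2k)$.

The proof introduces the letters one at a time. Regard the entries of $o_1,\dots,o_{d-1}$ as
indeterminates, and take ranks over the field of rational functions. For any real square matrix $T$,
stochastic or not, keep the notation $M_l=T\Diag(o_l)$. For a finite set
$\Lambda\subset\mathbb Z_{\ge0}^{j}$ with $j\le d-1$, define
\[
 K_\Lambda(T)=\big[\,M_j^{\alpha_j}\cdots M_1^{\alpha_1}\e\ :\ \alpha\in\Lambda\,\big].
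\]
The \emph{box} with sides $t_1,\dots,t_j\ge1$ is the set $\{\alpha:0\le\alpha_i<t_i\}$. We write
$T_{I,J}$ for a submatrix, $T_I$ for $T_{I,I}$, and $K[I]$ for the rows of $K$ indexed by $I$.

The next lemma describes the effect of one new letter. Each application of the letter removes some
states from consideration, and gains one dimension for all but at most $\kappa$ of them.

\begin{lemma}[One new letter]\label{lem:peel}
Let $T\in\R^{k\times k}$ have nullity at most $\kappa$. Let $K$ be a matrix with $k$ rows over a
field containing $\R$, and let $M=T\Diag(z)$ for new indeterminates $z$. There are sets
$[k]=I_0\supseteq I_1\supseteq\cdots$ such that, with
\[
 r_a=\rank K[I_a],\qquad \Delta_a=|I_a|-|I_{a+1}|,
\]
the following hold for all $a\ge0$ and $s\ge1$:
\begin{enumerate}
\item $r_a\le\Delta_a\le r_a+\kappa$;
\item the nullity of $T_{I_a}$ is at most $\Delta_a$;
\item $\rank[K,MK,\dots,M^{s-1}K]\ge r_0+\dots+r_{s-1}$.
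\end{enumerate}
\end{lemma}

A principal submatrix of a nonsingular matrix can be very singular. Part (2) controls this: if a
step removes few states, then the remaining submatrix has small nullity. The next lemma shows that
the earlier letters then have large rank on that submatrix. By part (1), the step could not have
been so small.

\begin{lemma}[Growth for singular matrices]\label{lem:box}
Let $T\in\R^{k\times k}$ have nullity at most $\kappa$. Let $\Lambda$ be the box with sides
$t_1,\dots,t_j$, and let $p=t_1\cdots t_j$. If $\rank K_\Lambda(T)<p$, then
\[
 k\le(\kappa+p)\sum_{i=1}^j(t_i-1).
\]
\end{lemma}

Making a letter vanish on a set of states is the basic step of the Horace method for polynomial
interpolation \cite{H}. Interpolation is the case $T=I$ of our problem. The nested sets in
Lemma~\ref{lem:peel} resemble the controllability staircase \cite{P}, and controllability with both
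fixed and generic coefficients is studied in \cite{M}. Our addition is the control of the nullity,
which lets the induction over letters work for arbitrary $T$.

If every principal submatrix is nonsingular, the induction loses nothing. Define
\[
 n_*(d,k)=\min\Big\{n:\binom{n+d-1}{d-1}\ge k\Big\}.
\]
For fixed $d$, this is $(1+o(1))\big((d-1)!\,k\big)^{1/(d-1)}$.

\begin{theorem}[Exact window size]\label{thm:exact}
Suppose that all principal minors of $Q$ are nonzero, and let $n\ge n_*(d,k)$. For almost every $O$,
the window $2n+1$ is sufficient, and both algorithms return minimal realizations.
\end{theorem}

The hypothesis holds if all diagonal entries of $Q$ exceed $1/2$, by diagonal dominance. It holds
for reversible chains with positive eigenvalues, since these are diagonally similar to positive
definite matrices. For any $Q$, it holds for $(1-\lambda)Q+\lambda I$ with finitely many exceptions
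$\lambda\in[0,1]$.

\begin{remark}[Running time]
The table $\cP^{(2n+1)}$ is large, but little of it is needed. Fix $d\ge3$ and let $Q$ be
nonsingular. The proof of Theorem~\ref{thm:main} uses a box of $\mathcal O(k)$ strings that does not
depend on $Q$. The corresponding submatrices of forward and backward probabilities already have rank
$k$, so it is enough to decompose a tensor with $\mathcal O(k^2)$ entries. The empty string fixes
the scaling of the factors. The box is closed under deleting the first letter, so the identities
$M_l\xi=T(D_l\xi)$ and $T\e=\e$ then determine $T$ by a linear system. The computation is polynomial
in $k$, in the exact arithmetic model of \cite{HGKD}.
\end{remark}

For large alphabets, one can afford new letters at every time step, and a simpler argument gives a
better bound. In particular, the window is constant when $d\ge k^{\epsilon}$ for a fixed
$\epsilon>0$.

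\begin{proposition}[Large alphabets]\label{prop:large}
If $Q$ is nonsingular and $\lfloor(d-1)/n\rfloor^{n}\ge k$, then the window $2n+1$ is sufficient for
almost every $O$.
\end{proposition}

\subsection{Existence of hard cases}

The following chain is positive, reversible and rapidly mixing. Its transition matrix is positive
definite, so Theorem~\ref{thm:exact} applies to it.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let
\[
 Q=\tfrac12 I+\tfrac1{2k}\,\e\e^\top .
\]
For every $O$ with distinct columns and every $n$ with $1\le n<n_*(d,k)$, the window $2n+1$ is
insufficient.
\end{theorem}

Theorems~\ref{thm:main}--\ref{thm:lower} together answer the first two questions of the
introduction.

\begin{corollary}[Worst-case window]\label{cor}
Let $n_{\max}(d,k)$ be the least $n\ge1$ such that, for every nonsingular $Q$, the window $2n+1$ is
sufficient for almost every $O$. Then
\[
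 n_*(d,k)\ \le\ n_{\max}(d,k)\ \le\ \big\lceil 3(d-1)^2k^{1/(d-1)}\big\rceil .
\]
Hence $n_{\max}(d,k)=\Theta(k^{1/(d-1)})$ for each fixed $d$. If $Q$ ranges only over matrices with
nonzero principal minors, the least such $n$ equals $n_*(d,k)$ for all $d$ and $k$.
\end{corollary}

\section{Minimal realization for a fixed observation matrix}\label{sec:O}

We now choose $O$ first. Its Kruskal rank is the largest $\gamma$ such that every $\gamma$ columns
are linearly independent. Since the columns are stochastic, $\gamma\ge2$ exactly when they are
distinct.

\begin{theorem}[Window size when $O$ is chosen first]\label{thm:O}
\leavevmode
\begin{enumerate}
\item Let $O$ have Kruskal rank $\gamma\ge2$, and let $n\ge\log_\gamma k$. For almost every $Q$, the
window $2n+1$ is sufficient.
\item Let $1\le n<(k-1)/(d-1)$. For almost every $O$, there is a symmetric positive definite
transition matrix $Q$ with positive entries for which the window $2n+1$ is insufficient.
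\end{enumerate}
\end{theorem}

By part (1), genericity of $Q$ alone accounts for the logarithmic window of \cite{HGKD}. The
matrices in part (2) satisfy the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:exact}. Hence,
for fixed $d\ge3$ and large $k$, the exceptional sets in those theorems must depend on $Q$. Each has
measure zero, but together they cover almost every $O$.

\section{Conclusion}

For a fixed alphabet, replacing a generic transition matrix by an arbitrary nonsingular one changes
the worst-case window from logarithmic to $\Theta(k^{1/(d-1)})$. The algorithms of \cite{HGKD} attain
this order, and no algorithm improves on it.

We have not decided whether $n_{\max}=n_*$ always holds, or whether the factor $\kappa+1$ in
Theorem~\ref{thm:main} is needed. Our results concern exact probabilities. They do not bound
singular values or sample complexity.

\appendices

\section{Proofs}\label{app:proofs}

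\proofof{Lemma~\ref{lem:suff}}

(1) We have $W_\infty=T(U\circ W_\infty)$ with $T$ nonsingular, so $U\circ W_\infty$ has the same
dimension as $W_\infty$. It also contains $W_\infty$, because $\e\in U$. Thus $W_\infty$ is closed
under multiplication by $U$. As it contains $\e$, it contains every entrywise polynomial in
$o_1,\dots,o_d$. The columns of $O$ are distinct points, so these polynomials give all of $\R^k$.
The same argument applies to $\wt Q$.

(2) The matrix algorithm factors the matrix $H^{(0)}$ of joint probabilities of $(y_0,\dots,y_{n-1})$
and $(y_{-1},\dots,y_{-n})$. Its entries are $\xi^\top\Pi\zeta$, where $\xi$ and $\zeta$ run through
spanning sets of $V_n$ and $\wt W_n$. By hypothesis, these spaces do not change when $n$ increases.
So $\rank H^{(0)}$ is the Hankel rank. The two factors of $H^{(0)}$ given by a minimal quasi-HMM
realization therefore have full column rank. This is the correctness condition of
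\cite[Lemma 1]{HGKD}.

(3) Conditioning on $x_0$ writes $\cP^{(2n+1)}$ as a sum of $k$ rank-one tensors, with factor
matrices $A^{(n)}$, $B^{(n)}$ and $O\Pi$. Their Kruskal ranks are $k$, $k$ and at least $2$. By
Lemma~\ref{lem:kruskal}, the tensor has rank $k$ and its decomposition is unique. Column sums fix
the scalings, so $A^{(n)}$, $O$ and $\pi$ are determined up to relabeling. The matrix $A^{(n-1)}$ is
a marginal of $A^{(n)}$. Finally,
\[
 A^{(n)}=(O\odot A^{(n-1)})\,Q,
\]
where $\odot$ is the Khatri--Rao product. The first factor on the right has full column rank, so $Q$
is determined. These are the steps of the tensor algorithm; see \cite[Theorem 4]{HGKD}. Also,
$W_n=\R^k$ forces $V_n=\R^k$. Hence $H^{(0)}$ has rank $k$, and the matrix algorithm succeeds.
\qed

\proofof{Lemma~\ref{lem:nec}}

Since $Q$ is nonsingular, $V_n$ and $\wt V_n$ are also proper subspaces. Choose nonzero vectors
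$b\perp V_n$ and $c\perp\wt V_n$, and put
\[
 T'=T+\eta\,\Pi^{-1}cb^\top .
\]
Both subspaces contain $\e$, so $T'\e=\e$ and $\pi^\top T'=\pi^\top$. For small $\eta>0$, the matrix
$Q'=T'^\top$ is therefore a positive transition matrix with stationary distribution $\pi$. Under
$(Q',O)$, a string of length $N=2n+1$ has probability
\begin{equation}\label{eq:string}
 \pi^\top D_{l_1}T'D_{l_2}T'\cdots T'D_{l_N}\e .
\end{equation}
This product has $2n$ factors $T'$.

For $\xi\in V_n$ we have $T'\xi=T\xi$. Every vector $D_{l_i}T\cdots TD_{l_N}\e$ involving at most
$n$ letters lies in $V_n$. Working from the right, we may thus replace the last $n$ factors $T'$ in
\eqref{eq:string} by $T$.

For $\zeta\in\wt V_n$ we have $\zeta^\top\Pi T'=\zeta^\top\Pi T$. With
$\wt T=\wt Q^\top=\Pi^{-1}T^\top\Pi$,
\[
 \pi^\top D_{l_1}T\cdots TD_{l_i}=\big(D_{l_i}\wt T\cdots\wt TD_{l_1}\e\big)^\top\Pi .
\]
The vector in parentheses lies in $\wt V_n$ for $i\le n$. Working from the left, we may replace the
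first $n$ factors as well. So $(Q,O)$ and $(Q',O)$ have the same $\cP^{(N)}$.

Suppose that they had the same output process. By Lemma~\ref{lem:suff}(1) and (3), applied with a
large window, they would differ by a relabeling of states. The only relabeling that fixes $O$ is the
identity, and $Q'\ne Q$. This is a contradiction.
\qed

\proofof{Lemma~\ref{lem:peel}}

Given $I_a$, choose $I_{a+1}\subseteq I_a$ to index a maximal set of columns of $T_{I_a}$ that are
independent modulo the column space of $K[I_a]$. Let $c_a$ be the dimension of the left kernel of
$\big[T_{I_a},K[I_a]\big]$. This matrix has rank $r_a+|I_{a+1}|$, so
\begin{equation}\label{eq:delta}
 \Delta_a=r_a+c_a .
\end{equation}

(1) The matrix $\big[T_{I_a,I_{a+1}},K[I_a]\big]$ has the same column space as
$\big[T_{I_a},K[I_a]\big]$. Its left kernel therefore has dimension $c_a$. Keeping only the rows in
$I_{a+1}$ gives $\big[T_{I_{a+1}},K[I_{a+1}]\big]$. Deleting rows cannot increase the dimension of
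the left kernel, so $c_{a+1}\le c_a$. As $c_0\le\kappa$, the claim follows from \eqref{eq:delta}.

(2) We have $\rank T_{I_a}\ge|I_{a+1}|=|I_a|-\Delta_a$.

(3) Put $N_a=T_{I_a}\Diag(z_{I_a})$ and
\[
 R_a(s)=\rank\big[K[I_a],\,N_aK[I_a],\dots,N_a^{s-1}K[I_a]\big],\qquad R_a(0)=0.
\]
Set $z_i=0$ for $i\in I_a\setminus I_{a+1}$. For $b\ge1$, the block $N_a^bK[I_a]$ becomes
\[
 T_{I_a,I_{a+1}}\,\Diag(z_{I_{a+1}})\,N_{a+1}^{\,b-1}K[I_{a+1}].
\]
The diagonal factor is invertible. The columns of $T_{I_a,I_{a+1}}$ are independent modulo those of
$K[I_a]$. The specialized matrix thus has rank exactly $r_a+R_{a+1}(s-1)$. By
Lemma~\ref{lem:spec}(1),
\[
 R_a(s)\ge r_a+R_{a+1}(s-1).
\]
Iterating from $a=0$ proves the claim.
\qed

\proofof{Lemma~\ref{lem:box}}

We use induction on $j$, for all $T$ and $\kappa$, and allow the empty matrix. If $j=0$, then
$K_\Lambda(T)=\e$ and $p=1$. Its rank is less than $1$ only when $k=0$.

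Let $j\ge1$. Let $\Lambda'$ be the box with sides $t_1,\dots,t_{j-1}$, and put $p'=p/t_j$. If
$t_j=1$, the claim is the induction hypothesis. So assume $t_j\ge2$, which gives $2p'\le p$.

Apply Lemma~\ref{lem:peel} with $K=K_{\Lambda'}(T)$ and $z=o_j$. Then
\[
 K_\Lambda(T)=[K,MK,\dots,M^{t_j-1}K].
\]
This matrix has rank less than $t_jp'$. By part (3), $r_a<p'$ for some $a\le t_j-1$. Since $K$ has
$p'$ columns, part (1) gives $\Delta_b\le\kappa+p'$ for every $b$. Hence
\begin{equation}\label{eq:removed}
 k-|I_a|\le(\kappa+p)(t_j-1).
\end{equation}
By part (2), $T_{I_a}$ has nullity at most $\kappa+p'$. By Lemma~\ref{lem:spec}(2),
$\rank K_{\Lambda'}(T_{I_a})\le r_a<p'$. The induction hypothesis, applied to $T_{I_a}$, gives
\[
 |I_a|\le(\kappa+2p')\sum_{i<j}(t_i-1)\le(\kappa+p)\sum_{i<j}(t_i-1).
\]
Adding \eqref{eq:removed} finishes the proof.
\qed

\proofof{Theorem~\ref{thm:main}}

We show that $W_{n-1}=W_\infty$ for almost every $O$. The same statement then holds for $\wt Q$,
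which has the same rank. Almost every $O$ has distinct columns, so both parts of the theorem follow
from Lemma~\ref{lem:suff}.

If $m=1$, then $n\ge k$, and the spaces \eqref{eq:rec} stabilize within $k-1$ steps. So assume
$m\ge2$, and put
\[
 j=m-1,\qquad \tau=\lceil k^{1/m}\rceil,\qquad s=\lceil 3jm\,k^{1/m}\rceil .
\]
Let $\Lambda$ be the box with $j$ sides equal to $\tau$. Apply Lemma~\ref{lem:peel} with
$K=K_\Lambda(T)$ and $z=o_m$.

\emph{Step 1: every step removes many states.} We claim that, whenever $I_a$ is nonempty,
\begin{equation}\label{eq:progress}
 |I_a|\le 3j\,\Delta_a^{\,m/j}.
\end{equation}
Write $r=r_a$. The matrix $K$ has $\tau^j$ columns, one of which is $\e$, so $1\le r\le\tau^j$. Also
$r\le\Delta_a$. If $r=\tau^j$, then $|I_a|\le k\le\tau^m=r^{m/j}$, and \eqref{eq:progress} holds.

Suppose that $r<\tau^j$. Start with $j$ sides equal to $1$. Repeatedly increase a smallest side by
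one, and stop as soon as the product $p$ of the sides exceeds $r$. The resulting box $\Lambda'$ is
contained in $\Lambda$. One increase at most doubles the product, so $r<p\le2r$. If the last increase
raised a side from $t-1$ to $t$, then $(t-1)^j\le r$ and all sides are now at most $t$. Hence the
sides $t_i$ of $\Lambda'$ satisfy
\[
 \sum_i(t_i-1)\le j\,r^{1/j}.
\]
By Lemma~\ref{lem:spec}(2),
\[
 \rank K_{\Lambda'}(T_{I_a})\le\rank K[I_a]=r<p .
\]
The nullity of $T_{I_a}$ is at most $\Delta_a$. Lemma~\ref{lem:box} now gives
\[
 |I_a|\le(\Delta_a+2r)\,j\,r^{1/j}\le3j\,\Delta_a^{\,1+1/j},
\]
which is \eqref{eq:progress}.

\emph{Step 2: the sets become empty.} For nonempty $I_a$, \eqref{eq:progress} gives
$\Delta_a\ge|I_a|^{1-1/m}/(3j)$. By concavity of $u\mapsto u^{1/m}$,
\[
 |I_a|^{1/m}-|I_{a+1}|^{1/m}\ \ge\ \frac{\Delta_a}{m\,|I_a|^{1-1/m}}\ \ge\ \frac1{3jm}.
\]
Therefore $I_s$ is empty, and $\sum_{a<s}\Delta_a=k$. Parts (1) and (3) of Lemma~\ref{lem:peel}
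yield
\begin{equation}\label{eq:rank}
 \rank[K,M_mK,\dots,M_m^{s-1}K]\ \ge\ k-\kappa s .
\end{equation}

\emph{Step 3: the window.} The columns in \eqref{eq:rank} come from strings of length at most
$\ell=j(\tau-1)+s-1$. By Lemma~\ref{lem:spec}(3), $\dim W_\ell\ge k-\kappa s$ for almost every $O$.
For each such $O$, the spaces \eqref{eq:rec} can grow at most $\kappa s$ more times. So
$W_{\ell+\kappa s}=W_\infty$. Finally,
\[
 \ell+\kappa s+1=j(\tau-1)+(\kappa+1)s
 \le(\kappa+1)(j+3jm+1)\,k^{1/m}\le3m^2(\kappa+1)\,k^{1/m}\le n .
\]
For fixed $m$, the matrix in \eqref{eq:rank} has $\tau^js=\mathcal O(k)$ columns, as used in the
remark on running time.
\qed

\proofof{Theorem~\ref{thm:exact}}

Call a finite set $\Lambda\subset\mathbb Z_{\ge0}^{d-1}$ a \emph{down-set} if $\alpha\in\Lambda$ and
$0\le\beta\le\alpha$ imply $\beta\in\Lambda$. We prove the following claim by induction on $k$.
\begin{quote}
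If all principal minors of $T\in\R^{k\times k}$ are nonzero and $\Lambda$ is a down-set of size $k$,
then $K_\Lambda(T)$ is nonsingular.
\end{quote}
For $k=1$, the matrix is $(1)$. For $k>1$, let $j$ be the largest coordinate that is nonzero on some
element of $\Lambda$, and let $\varepsilon_j$ be the $j$th unit vector. Put
\[
 \Lambda_0=\{\alpha\in\Lambda:\alpha_j=0\},\qquad
 \Lambda_1=\{\alpha-\varepsilon_j:\alpha\in\Lambda,\ \alpha_j\ge1\}.
\]
These are nonempty down-sets whose sizes sum to $k$. Up to the order of the columns,
\[
 K_\Lambda(T)=\big[K_{\Lambda_0}(T),\ T\Diag(o_j)K_{\Lambda_1}(T)\big].
\]

The first block does not involve $o_j$. It has full column rank, by the induction hypothesis for any
principal submatrix of size $|\Lambda_0|$ and by Lemma~\ref{lem:spec}(2). Since $T$ is nonsingular,
there is a set $I$ of size $|\Lambda_1|$ such that $[K_{\Lambda_0}(T),T_{[k],I}]$ is nonsingular.
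Set $o_j$ to zero outside $I$. Then $K_\Lambda(T)$ factors as
\[
 \big[K_{\Lambda_0}(T),\ T_{[k],I}\big]
 \begin{bmatrix}\mathrm{Id}&0\\0&\Diag\big((o_j)_I\big)\,Z\end{bmatrix},
\]
where $Z$ is the resulting specialization of $K_{\Lambda_1}(T)[I]$. Setting the other letters to zero
outside $I$ turns $Z$ into $K_{\Lambda_1}(T_I)$, which is nonsingular by induction. So $Z$ is
nonsingular, and the claim follows.

There are $\binom{n+d-1}{d-1}\ge k$ exponents of total degree at most $n$. Any $k$ of smallest total
degree form a down-set. By the claim and Lemma~\ref{lem:spec}(3), $W_n=\R^k$ for almost every $O$.
The same holds for $\wt Q$, which has the same principal minors. Apply Lemma~\ref{lem:suff}(3).
\qed

\proofof{Proposition~\ref{prop:large}}

Put $q=\lfloor(d-1)/n\rfloor$, and choose $n$ disjoint groups of $q$ letters in $[d-1]$. Let
$K_0=\e$, and let $K_a$ consist of the blocks $M_lK_{a-1}$ for $l$ in the $a$th group. We claim that
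$K_a[J]$ has full row rank whenever $|J|\le q^a$. This is clear for $a=0$.

For $a\ge1$, choose $I$ with $T_{J,I}$ square and nonsingular. Split $I$ into $q$ parts of size at
most $q^{a-1}$, some possibly empty. Specialize the vectors $o_l$ of the $a$th group to the
indicators of these parts. This does not affect $K_{a-1}$. By induction, the blocks $D_lK_{a-1}$ then
span all vectors supported on $I$. So $K_a[J]$ has full row rank.

As $q^n\ge k$, we obtain $W_n=\R^k$ for almost every $O$, and likewise $\wt W_n=\R^k$. Apply
Lemma~\ref{lem:suff}(3).
\qed

\proofof{Theorem~\ref{thm:lower} and Corollary~\ref{cor}}

Here $\pi$ is uniform, $\wt Q=Q$, and $T\xi\in\frac12\xi+\spn(\e)$ for every $\xi$. Also
$U=\spn(\e,o_1,\dots,o_{d-1})$. By induction in \eqref{eq:rec}, every vector of $W_n$ is an entrywise
polynomial of degree at most $n$ in $o_1,\dots,o_{d-1}$. Hence
\[
 \dim\wt W_n=\dim W_n\le\binom{n+d-1}{d-1}<k ,
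\]
and Lemma~\ref{lem:nec} applies. This proves the theorem and the lower bounds in the corollary. The
upper bounds are Theorem~\ref{thm:main} with $m=d-1$ and $\kappa=0$, and Theorem~\ref{thm:exact}.
\qed

\proofof{Theorem~\ref{thm:O}}

(1) Let $Z$ be a $k\times k$ matrix with first column $\e$, and let $Z_s$ be the span of its first
$s$ columns. We claim that, for generic $Z$,
\begin{equation}\label{eq:expand}
 \dim(U\circ Z_s)\ge\min(k,\gamma s)\qquad(1\le s\le k).
\end{equation}
For each $s$, one example is enough. Partition $[k]$ into $s$ blocks whose sizes differ by at most
one, and let $Z_s$ be spanned by their indicators. Then $U\circ Z_s$ is the direct sum of the
restrictions of $U$ to the blocks. A block of size $b$ contributes dimension at least
$\min(b,\gamma)$, which gives \eqref{eq:expand}.

Fix a nonsingular $Z$ satisfying \eqref{eq:expand}. Define
\[
 X_0=\spn(\e),\qquad s_a=\dim X_a,\qquad X_{a+1}=U\circ Z_{s_a}.
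\]
These spaces are nested, and $s_a\ge\min(k,\gamma^a)$. Choose a real matrix $T$ with $T\e=\e$ and
$TX_a=Z_{s_a}$ for all $a$. For this $T$, the recursion \eqref{eq:rec} gives $W_a=Z_{s_a}$, so
$W_n=\R^k$.

Thus some $k\times k$ minor of $A^{(n)}$ is a nonzero polynomial on the affine space
$\{T:T\e=\e\}$. The positive stochastic matrices form an open subset of that space, so $W_n=\R^k$
for almost every $Q$. Time reversal is a smooth involution on positive stochastic matrices, and
hence preserves sets of measure zero. So also $\wt W_n=\R^k$ for almost every $Q$. Apply
Lemma~\ref{lem:suff}(3).

(2) Let $S_a=\{1,\dots,a(d-1)\}$ with $S_0=\emptyset$, and let $\R^S$ denote the vectors supported on
$S$. Put $X_0=Y_0=\spn(\e)$ and $X_{n+1}=Y_{n+1}=\R^k$. For $1\le a\le n$, put
\[
 X_a=U+\R^{S_{a-1}},\qquad Y_a=\spn(\e)+\R^{S_a}.
\]
Both sequences are nested, and $\dim X_a\le1+a(d-1)=\dim Y_a<k$ for $a\le n$.

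Suppose that $y\in Y_a$ is orthogonal to $X_a$, where $1\le a\le n$. Then $y$ vanishes on $S_{a-1}$,
is constant outside $S_a$, and satisfies $Oy=0$. For almost every $O$, the $d-1$ columns indexed by
$S_a\setminus S_{a-1}$, together with the sum of the columns outside $S_a$, are linearly independent.
Hence $y=0$. So $X_a$ and $Y_a$ have equal dimensions, and the inner product pairs them
nondegenerately.

Choose bases of $\R^k$ adapted to the two sequences, as the columns of matrices $X$ and $Y$, each
starting with $\e/\sqrt k$. The leading principal blocks of $Y^\top X$ of sizes $\dim X_a$ are
nonsingular. There is therefore a block factorization $Y^\top X=LR$, with $L$ lower triangular, $R$
upper triangular, and $L_{1,1}=R_{1,1}=1$. Replace $X$ by $XR^{-1}$ and $Y$ by $YL^{-\top}$. The bases
remain adapted, keep their first vectors, and now satisfy $Y^\top X=I$.

The matrix $T_0=YY^\top$ is symmetric positive definite, and $T_0X=Y$. Hence $T_0\e=\e$ and
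$T_0X_a=Y_a$. For small $\eta>0$, the matrix
\[
 Q=T=\eta T_0+\frac{1-\eta}{k}\,\e\e^\top
\]
is a symmetric positive definite transition matrix with positive entries. It maps $X_a$ into $Y_a$,
and $\wt Q=Q$. Since $U\circ Y_{a-1}\subseteq X_a$, induction in \eqref{eq:rec} gives
\[
 \wt W_n=W_n\subseteq Y_n\ne\R^k .
\]
Almost every $O$ has distinct columns, so Lemma~\ref{lem:nec} applies.
\qed

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[Specialization]\label{lem:spec}
\leavevmode
\begin{enumerate}
\item Substituting values for some of the indeterminates in a polynomial matrix cannot increase its
rank.
\item For $I\subseteq[k]$, setting all letters to zero outside $I$ turns $K_\Lambda(T)[I]$ into
$K_\Lambda(T_I)$. In particular, $\rank K_\Lambda(T_I)\le\rank K_\Lambda(T)[I]$.
\item A matrix of real polynomials in $o_1,\dots,o_{d-1}$ attains its rank for almost every
stochastic $O$.
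\end{enumerate}
\end{lemma}

\begin{proof}
For (1), a zero minor remains zero. For (2), if $o_l$ vanishes outside $I$, then
$(M_l\xi)_I=T_I\Diag((o_l)_I)\,\xi_I$. For (3), the first $d-1$ rows parametrize the stochastic
matrices $O$ and fill a set with nonempty interior. A nonzero polynomial vanishes only on a set of
measure zero.
\end{proof}

\begin{lemma}[Kruskal's theorem \cite{K}]\label{lem:kruskal}
Let $A,B,C$ be real matrices with $k$ columns $a_i,b_i,c_i$, whose Kruskal ranks sum to at least
$2k+2$. Then $\sum_{i=1}^k a_i\otimes b_i\otimes c_i$ has tensor rank $k$, and its decomposition into
$k$ rank-one tensors is unique up to the order of the terms.
\end{lemma}

\end{document}
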